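# LINEARLY CONSTRAINED BILEVEL OPTIMIZATION IN FUNCTION SPACE: EXACT SMOOTHING BY ONE LINEAR PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inequality constraints in the lower-level (LL) problem make the implicit objective of a bilevel program non-differentiable. Khanduri et al. (2023) proposed to smooth it by adding one small linear term to the LL objective. In finite dimension this does not in general remove the kinks, and the gradient is not Lipschitz continuous. We show that one linear term can smooth a continuum of constraints completely. Our LL problem is the obstacle problem for the Laplacian on a bounded open subset of $\mathbb R^n$, $n\ge2$, and the upper-level variable is the load. For every $\sigma>0$ we construct a perturbation of energy norm at most $\sigma$ for which the exact solution map, with values in $L^2$, is infinitely differentiable on all loads that satisfy a prescribed pointwise bound. Its derivative is $\mathcal O(\sigma^{-2})$-Lipschitz. This order is optimal among all perturbations of norm at most $\sigma$ when $n\ge3$, and optimal up to one logarithm when $n=2$. For $n\in\{2,3\}$ and upper-level objectives with Lipschitz gradient, implicit gradient descent on every sufficiently fine monotone discretization then finds an $\epsilon$-stationary point of the perturbed problem in $\mathcal O(\sigma^{-2}\epsilon^{-2})$ iterations. The perturbation is constructed by repeated homogenization rather than sampled, and it does not depend on the upper-level objective.

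## 1 INTRODUCTION

In a *bilevel optimization problem*, an *upper-level (UL)* objective is evaluated at the solution of a parametrized *lower-level (LL)* problem. We study an LL problem with a strongly convex quadratic objective and one linear inequality at each point of a nonempty bounded open set $\Omega\subset\mathbb R^n$, $n\ge2$:

$$\min_{x\in\mathcal X}\ \big\{F_q(x):=f(x,y_q(x))\big\},\tag{1a}$$

$$\text{s.t. }\ y_q(x)=\operatorname*{arg\,min}_{y\in H_0^1(\Omega)}\Big\{\tfrac12\|y\|^2-\int_\Omega xy+\langle q,y\rangle\ \Big|\ y\ge0\Big\}.\tag{1b}$$

Here $\langle y,z\rangle=\int_\Omega\nabla y\cdot\nabla z$, and $\|\cdot\|$ is the associated energy norm. The set $\mathcal X$ consists of loads with $|x|\le R$. The original problem has $q=0$, and $\langle q,y\rangle$ is a linear perturbation.

Khanduri et al. (2023) introduced such a perturbation for finite-dimensional LL problems, in order to make the implicit gradient methods of unconstrained bilevel optimization available under constraints. A random $q$ makes $F_q$ differentiable almost surely at each point fixed in advance. It does not give a Lipschitz gradient, and their finite-time guarantees assume that $F_q$ is at least weakly convex. Later work obtains rates by accepting Goldstein stationarity (Kornowski et al., 2024), in one case after averaging over $q$ (Khanduri et al., 2025), or by replacing the constraints with a barrier (Hong & Grigas, 2026).

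There is a simple obstruction. The solution of a finite-dimensional strongly convex quadratic program is piecewise affine in its linear term. Whatever $q$ is, the solution is differentiable throughout an open convex set only if it is affine there. The obstacle problem (1b) is also a classical example of a non-differentiable solution map (Mignot, 1976). We ask:

*Can one fixed linear perturbation make an inequality-constrained bilevel problem smooth, and how large must it be?*

**Contributions.** We answer this question for problem (1).

– We construct $q$ with $\|q\|\le\sigma$ such that $x\mapsto y_q(x)\in L^2$ is of class $C^\infty$ on the loads $|x|\le R$. Its $k$-th derivative is $\mathcal O(\sigma^{-2(k-1)})$ (Theorem 1). The constraint $y\ge0$ is kept exactly, and no expectation is taken. To our knowledge, even a Lipschitz continuous derivative on such a set was not known to be attainable with one perturbation.

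– We show that no $q$ with $\|q\|\le\sigma$ gives a derivative with Lipschitz constant below $c\sigma^{-2}$ when $n\ge3$, or below $c\sigma^{-2}/\log(1/\sigma)$ when $n=2$, for small $\sigma$ (Theorem 2). Rounding off a single kink with error $\sigma$ would cost only $\sigma^{-1}$.

– For $n\in\{2,3\}$, the active-set implicit gradients of monotone discretizations converge uniformly to $\nabla F_q$. On fine meshes, the algorithm of Khanduri et al. (2023) therefore attains the usual rates of smooth non-convex optimization, with no convexity assumption on $F_q$ (Theorem 3).

Two kinds of application have the form (1).

**Control of contact.** A membrane $y$ lies above a rigid support, and a bounded load $x$ is chosen to bring it close to a target shape (Mignot & Puel, 1984). In the variable $y+q$, the perturbation changes the shape of the support from $0$ to $q$.

**Learning through a constrained layer.** A model produces a bounded field $x$, and (1b) converts it into a spatially regular non-negative output. If the model is a smooth map of its parameters into $L^\infty$, Theorem 1 makes the output smooth in those parameters.

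## 2 PROPERTIES AND SMOOTHING OF PROBLEM (1)

### 2.1 Preliminaries

Write $V=H_0^1(\Omega)$, $\mathcal Y=\{y\in V:y\ge0\}$, and $\|\cdot\|_*$ for the norm of $V^*$. Let $\mathcal G=(-\Delta)^{-1}:V^*\to V$ and $\tau=\mathcal G1$. Fix a finite $p\ge2$ with $p>n/2$. The embedding $L^p\subset V^*$ is compact. For $x\in L^p$, the function $\mathcal Gx$ is continuous in $\Omega$ and $\|\mathcal Gx\|_\infty\le\gamma\|x\|_p$, where $\gamma=\gamma(\Omega,p)$.

The solution $y_q(x)$ is the projection of $\mathcal Gx-q$ onto $\mathcal Y$. Hence

$$\|y_q(x)-y_{q'}(x')\|\le\|x-x'\|_*+\|q-q'\|.\tag{2}$$

It is characterized by the existence of a multiplier $\lambda\in V^*$ with

$$-\Delta(y+q)=x+\lambda,\qquad y\ge0,\qquad\lambda\ge0,\qquad\lambda(y)=0.\tag{3}$$

The function $S(q,x):=y_q(x)+q$ solves the obstacle problem with obstacle $q$ and load $x$. We use the standard comparison properties:

$$S(q,x)\text{ is non-decreasing in }q\text{ and }x,\qquad\lambda\text{ is non-increasing in }x.\tag{4}$$

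They follow by applying the maximum principle to $-\Delta z=x+(q-z)^+/\varepsilon$ and letting $\varepsilon\to0$. See Kinderlehrer & Stampacchia (1980) for background.

**Example.** For a constant load $t$ we have $y_0(t)=t^+\tau$, which has a kink at $t=0$. If $\|\Delta q\|_\infty<R$, then $y_q(x)=y_0(x+\Delta q)$ has the same kink at the admissible load $-\Delta q$. A perturbation that is small in a strong norm thus only moves the kink. ☐

### 2.2 Penalized problems

The perturbation will be a limit of solutions of penalized problems. Let $\mathcal N$ be the set of bounded non-negative functions with compact support in $\Omega$. For $N\in\mathcal N$, $\eta>0$ and $x\in L^p$, define

$$E_{N,\eta}(x)=\min_{z\in V}\Big\{\tfrac12\|z\|^2-\int xz+\eta\int Ne^{-z/\eta}\Big\}.\tag{5}$$

Denote the minimizer by $Z_{N,\eta}(x)$, and the total penalty force by $M_{N,\eta}(x)=\int Ne^{-Z_{N,\eta}(x)/\eta}$.

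**Lemma 1** (Appendix B.1). *The minimizer $z=Z_{N,\eta}(x)$ is bounded and solves $-\Delta z=x+Ne^{-z/\eta}$. It is non-decreasing in $x$ and $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. The map $Z_{N,\eta}:L^p\to L^\infty$ is $C^\infty$, and*

$$\|D^kZ_{N,\eta}(x)\|\le c_k\gamma^k\eta^{1-k}\qquad(k\ge1),$$

*where $c_k$ depends only on $k$.*

These bounds do not depend on $N$. We may therefore make $N$ very irregular, and this lets a stiff penalty imitate a softer one.

**Lemma 2** (Appendix B.2). *Let $N\in\mathcal N$ and $0<\eta'<\eta$. There are $N_m\in\mathcal N$, supported in one compact subset of $\Omega$, such that $E_{N_m,\eta'}(x)\to E_{N,\eta}(x)$ for every $x\in L^p$.*

**Lemma 3** (Appendix B.3). *In the setting of Lemma 2, write $Z_m,M_m$ for the objects associated with $(N_m,\eta')$, and $Z,M$ for those associated with $(N,\eta)$. Then:*

*(a) $Z_m\to Z$ in $L^2$, uniformly on bounded subsets of $L^p$.*

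*(b) $M_m(x)\to M(x)$ for every $x$.*

*(c) $\limsup_m\|Z_m(x)-Z(x)\|^2\le2\eta M(x)$ for every $x$.*

### 2.3 Exact smoothing

We apply Lemma 3 infinitely often, dividing $\eta$ by four each time. In the limit the penalty becomes a hard constraint. By part (a), each step changes the solution map in $L^2$ as little as we wish, so smoothness survives. By parts (b) and (c), the changes in the energy norm are summable.

**Theorem 1** (Appendix B.4). *Let $n\ge2$ and $R,\sigma>0$. There exist $q\in V$ with $\|q\|\le\sigma$ and a $C^\infty$ map $P:L^p\to L^2$ such that*

$$y_q(x)=P(x)\qquad\text{for all }x\in L^p\text{ with }x\ge-2R.$$

*Moreover, for all $k\ge1$ and all $\|x\|_\infty\le2R$,*

$$\|D^kP(x)\|\le C_k\,(R/\sigma^2)^{k-1},\tag{6}$$

*where $C_k$ depends only on $k$, $p$ and $\Omega$.*

If $|x|\le R$, then $DP(x)$ is the Gâteaux derivative of $y_q:L^p\to L^2$ at $x$. Indeed, the two maps agree near $x$ along bounded directions, these directions are dense, and $y_q$ is Lipschitz.

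**Remark 1.** For fixed $R$, the perturbations for which $y_q$ agrees with a $C^\infty$ map on $\{x\ge-2R\}$ are dense in $V$. For $q_0\in C_c^\infty(\Omega)$ we have $y_{q_0+q}(x)=y_q(x+\Delta q_0)$, so it suffices to apply Theorem 1 with a larger $R$. Thus every obstacle in $H_0^1$ is a limit of obstacles with this smoothness property.

### 2.4 The price of smoothing

The case $k=2$ of (6) cannot be improved for $n\ge3$. Set

$$t_\sigma=\sigma^2\quad(n\ge3),\qquad t_\sigma=\sigma^2\log(1/\sigma)\quad(n=2).$$

**Theorem 2** (Appendix B.5). *There are $c,C,\sigma_0>0$, depending only on $\Omega$ and $R$, with the following property. For every $0<\sigma\le\sigma_0$ and every $q\in V$ with $\|q\|\le\sigma$, there are a load $x$ and a number $0<t\le Ct_\sigma$ such that $|x\pm t|\le R$ and*

$$\int\big[y_q(x+t)+y_q(x-t)-2y_q(x)\big]\ge c\,t.$$

*In particular, for $f(x,y)=\int y$, any Lipschitz constant of $\nabla F_q$ on $\{|x|\le R\}\subset L^2$ is at least $c/(C|\Omega|t_\sigma)$.*

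The proof finds a load that brings the solution close to the obstacle along a thin set. The set has enough capacity to change the derivative by a constant, but its volume is so small that it meets little of the energy of $q$.

## 3 THE ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 The algorithm

In this section $n\in\{2,3\}$, $p=2$, $\sigma\le1$, and $q$ is given by Theorem 1.

**Assumption 1.** *(a) $\mathcal X$ is a nonempty closed convex subset of $\{x\in L^2:|x|\le R\}$.*

*(b) $f:L^2\times L^2\to\mathbb R$ has an $L_f$-Lipschitz gradient.*

*(c) We can draw independent unbiased samples of $\nabla f$ with variance at most $\varsigma^2$.*

Let $\overline L_f$ bound $\|\nabla f\|$ on $\{(x,y):x\in\mathcal X,\ \|y\|\le\|x\|_*+1\}$. By (2) and the Poincaré inequality, $|F_q-F_0|\le C\overline L_f\sigma$ on $\mathcal X$. By (6) and the chain rule, $\nabla F_q$ is Lipschitz on $\mathcal X$ with constant

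$$L_F=L_f(1+C_1)^2+\overline L_fC_2R\,\sigma^{-2}.\tag{7}$$

**Assumption 2** (Monotone discretization). *The spaces $V_m\subset V$ have finite bases $(\varphi_i)$ such that:*

*(a) $\sum_iy_i\varphi_i\ge0$ if and only if all $y_i\ge0$.*

*(b) $\langle\varphi_i,\varphi_j\rangle\le0$ for $i\ne j$.*

*(c) $\operatorname{dist}(y,\mathcal Y\cap V_m)\to0$ for every $y\in\mathcal Y$.*

Piecewise linear elements on shape-regular non-obtuse meshes of a polytope, with mesh size tending to zero, satisfy this assumption. Restricting (1b) to $V_m$ gives a finite-dimensional strongly convex LL problem with linear constraints and the linear perturbation $(\langle q,\varphi_i\rangle)_i$. Call its solution $y^m(x)$.

Let $J_m(x)e$ be the Galerkin solution of $-\Delta v=e$ on the span of those $\varphi_i$ whose constraints are inactive at $y^m(x)$. This is the Jacobian formula of Khanduri et al. (2023) for this problem. We use it at every $x$, including points where strict complementarity fails. The implicit gradient is

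$$\widehat\nabla F(x)=\nabla_xf(x,y^m(x))+J_m(x)^*\nabla_yf(x,y^m(x)).\tag{8}$$

**Lemma 4** (Appendix B.6). *Under Assumptions 1 and 2, $\ \delta_m:=\sup_{x\in\mathcal X}\|\widehat\nabla F(x)-\nabla F_q(x)\|_2\to0$.*

We analyze the following minibatch form of their stochastic method.

---
**Algorithm 1** Implicit gradient descent with one fixed perturbation

1. **Input:** $x^0\in\mathcal X$, number of iterations $T$, batch size $B$, mesh index $m$, step size $\beta=1/(2L_F)$.
2. Perturb the LL problem by the $q$ of Theorem 1.
3. **For** $r=0,\dots,T-1$:
   - Compute $y^m(x^r)$.
   - Compute $g^r$ from (8), replacing $\nabla f$ by the mean of $B$ samples.
   - Set $x^{r+1}=\operatorname{proj}_{\mathcal X}(x^r-\beta g^r)$.
---

### 3.2 Convergence analysis

We measure stationarity by the gradient mapping $\Gamma(x)=\beta^{-1}\big(x-\operatorname{proj}_{\mathcal X}(x-\beta\nabla F_q(x))\big)$.

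**Theorem 3** (Appendix B.7). *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\frac1T\sum_{r=0}^{T-1}\mathbb E\|\Gamma(x^r)\|_2^2\le\frac{16L_F\big(F_q(x^0)-\inf_{\mathcal X}F_q\big)}{T}+6\delta_m^2+\frac{C\varsigma^2}{B},$$

*where $C$ depends only on $\Omega$.*

On all sufficiently fine meshes, $\mathcal O(\sigma^{-2}\epsilon^{-2})$ iterations and $\mathcal O(\sigma^{-2}\epsilon^{-4})$ samples therefore make the left side at most $\epsilon^2$. Neither count depends on the number of variables or constraints.

**Remark 2** (Scope). Stationarity is obtained for the perturbed objective, as in Khanduri et al. (2023). We do not bound the cost of constructing $q$, or the mesh size needed for a given $\delta_m$. We make no claim about sampled perturbations or two-sided constraints. Theorem 2 bounds the smoothness constant, not the oracle complexity, and it leaves a logarithmic gap when $n=2$.

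## A RELATED LITERATURE

**Constrained bilevel optimization.** The linear perturbation and the algorithm are due to Khanduri et al. (2023). Kornowski et al. (2024) and Khanduri et al. (2025) give finite-time guarantees for Goldstein stationarity. Jiang et al. (2026) study how LL regularity conditions behave under perturbation of finite-dimensional data. These works cover general LL objectives. We obtain a stronger regularity conclusion for one infinite-dimensional model.

**Sensitivity of the obstacle problem.** Mignot (1976) proved directional differentiability of the solution map. Rauls & Wachsmuth (2020) describe its generalized derivatives, and Christof & Wachsmuth (2021) prove semismoothness. Higher-order dependence on the data is known near solutions with a regular free boundary (Schaeffer, 1975; Serfaty & Serra, 2018). Theorem 1 holds on a whole ball of loads, with no hypothesis on the free boundary.

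**Homogenization.** Many small obstacles of critical capacity act in the limit as a soft penalty. This is classical (Dal Maso & Longo, 1981; Cioranescu & Murat, 1982); see Caffarelli & Mellet (2009) for a random version and Díaz et al. (2021) for nonlinear reaction laws. Step 2 of the proof of Lemma 2 is an instance of this method. Penalties whose solutions stay above the obstacle go back to Lewy & Stampacchia (1969).

Homogenization alone gives a smooth limit of maps that need not be smooth. Our contribution is that the exponential penalties reproduce one another with derivative bounds independent of the weight. This permits an infinite iteration that ends in one hard obstacle with a smooth solution map. A related phenomenon is the regularization of differential equations by a single irregular path (Catellier & Gubinelli, 2016; Harang & Perkowski, 2021).

## B PROOFS

### B.1 Proof of Lemma 1

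Put $b=\gamma\|x\|_p$. The equation $-\Delta z=x+Ne^{-\max(z,-b)/\eta}$ is the optimality condition of a coercive convex functional, so it has a solution in $V$. Since $z\ge\mathcal Gx\ge-b$, the truncation is inactive. The right side lies in $L^p$, so $z$ is bounded. By strict convexity, $z$ is the unique minimizer in (5).

Subtract the equations for two loads. Testing with the difference of the solutions gives the Lipschitz bound. Testing with its positive part gives monotonicity.

For bounded $c\ge0$ and $v\in V$, the weak maximum principle gives

$$(-\Delta+c)v=cg\ \Rightarrow\ \|v\|_\infty\le\|g\|_\infty,\qquad(-\Delta+c)v=e\ \Rightarrow\ |v|\le\mathcal G|e|.\tag{9}$$

The map $(x,z)\mapsto z-\mathcal G(x+Ne^{-z/\eta})$ is $C^\infty$ from $L^p\times L^\infty$ to $L^\infty$. Its derivative in $z$ is $w\mapsto w+\mathcal G(cw)$, where $c=Ne^{-z/\eta}/\eta$. This operator is injective, since an element of its kernel satisfies $\|w\|^2=-\int cw^2$. It is surjective, since it maps $g-v$ to $g$ when $(-\Delta+c)v=cg$. The implicit function theorem shows that $Z_{N,\eta}$ is $C^\infty$.

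Let $z(t)=Z_{N,\eta}(x+te)$ with $\|e\|_p=1$. Then $(-\Delta+c)z'=e$, so $|z'|\le\gamma$. For $k\ge2$, differentiating $k$ times gives

$$(-\Delta+c)z^{(k)}=c\,\eta\,Q_k\big(z'/\eta,\dots,z^{(k-1)}/\eta\big).$$

Here $Q_k$ is a universal polynomial, and in each of its monomials the orders of the derivatives sum to $k$. By (9) and induction, $|z^{(k)}|/\eta\le c_k'(\gamma/\eta)^k$. Polarization gives the bound on $D^kZ_{N,\eta}$. ☐

### B.2 Proof of Lemma 2

**Step 1: decomposing the exponential.** Define

$$b(t)=\min_{s\in\mathbb R}\big\{\tfrac12s^2+\eta'e^{-(t+s)/\eta'}\big\}.$$

This function is smooth and convex. The minimizer $s=s(t)$ is positive and decreasing in $t$, and

$$s=e^{-(t+s)/\eta'},\qquad b(t)=\tfrac12s^2+\eta's,\qquad b'(t)=-s.\tag{10}$$

The choices $s=0$ and $s=-t$ give $b(t)\le\min\{\eta'e^{-t/\eta'},\ t^2/2+\eta'\}$. Since $\eta'<\eta$, the number $\kappa=\int_{\mathbb R}b(t)e^{t/\eta}dt$ is finite. A change of variables gives

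$$\eta e^{-t/\eta}=\frac\eta\kappa\int_{\mathbb R}b(t-a)e^{-a/\eta}\,da.$$

Truncated Riemann sums

$$\bar b(t)=\sum_{i=1}^Iw_i\,b(t-a_i),\qquad w_i>0,$$

therefore approximate $\eta e^{-t/\eta}$ locally uniformly. By convexity, their derivatives converge locally uniformly too.

Let $\bar E(x)$ be the minimum of $\bar J(z)=\frac12\|z\|^2-\int xz+\int N\bar b(z)$. At the bounded function $z=Z_{N,\eta}(x)$, we have $\bar J(z)\to E_{N,\eta}(x)$ and $\|\bar J'(z)\|_*\to0$ along these sums. Strong convexity gives $0\le\bar J(z)-\bar E(x)\le\frac12\|\bar J'(z)\|_*^2$. Hence $\bar E(x)\to E_{N,\eta}(x)$.

**Step 2: realizing a fixed sum $\bar b$.** Consider the cubes $Q$ of a grid of side $\ell$ for which $\int_QN>0$. For small $\ell$ they lie in a fixed compact neighborhood of $\operatorname{supp}N$ in $\Omega$. Inside each cube place $I$ disjoint balls $O_{Q,i}$ of radius $\ell/(3I)$, in the same pattern. Set

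$$c_{Q,i}=w_i\int_QN.$$

We suppress the indices $(Q,i)$, and sums run over all of them.

Because $n\ge2$, the capacity of a concentric ball relative to $O$ takes every value in $(0,\infty)$. Choose a concentric ball, called the *core*, of capacity $c$. Its potential $\chi\in H_0^1(O)$ equals $1$ on the core and is harmonic in the remaining annulus. Extended by zero, it satisfies

$$\|\chi\|^2=c,\qquad-\Delta\chi=c(\nu^{\rm in}-\nu^{\rm out}),$$

where $\nu^{\rm in}$ and $\nu^{\rm out}$ are the uniform probability measures on the two boundary spheres. Let $\nu$ be the uniform probability density on a shell inside the core, so thin that $\|\nu-\nu^{\rm in}\|_*\le\ell$. Define

$$N^\ell=\sum c\,e^{a_i/\eta'}\nu\in\mathcal N.$$

This weight does not depend on $x$. We claim that $E_{N^\ell,\eta'}(x)\to\bar E(x)$ as $\ell\to0$.

Let $z$ minimize $\bar J$. Then

$$-\Delta z=x+\lambda,\qquad\lambda=N\sum_{i=1}^Iw_i\,s(z-a_i)\ge0.$$

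Since $z\ge\mathcal Gx$, the function $\lambda$ is bounded. Hence $z$ is bounded and continuous in $\Omega$. Let $z_Q$ be its value at the center of $Q$. Put $s=s_{Q,i}=s(z_Q-a_i)$ and $W=\sum s\chi$.

The numbers $s$ and $\sum c$ are bounded, so $\|W\|^2=\sum cs^2$ is bounded. The Poincaré inequality on each ball gives $\|W\|_2=\mathcal O(\ell)$. Thus $W\rightharpoonup0$ in $V$.

*Upper bound.* On each core, $z+W=z_Q+s+o(1)$ uniformly. Testing with $z+W$ and using (10),

$$E_{N^\ell,\eta'}(x)\le\tfrac12\|z\|^2-\int xz+\sum c\big(\tfrac12s^2+\eta's\big)+o(1)=\bar E(x)+o(1).$$

*Lower bound.* The tangent inequality at $t=z_Q+s$ reads

$$\eta'e^{-(t-a_i)/\eta'}\ge\eta's-s(t-z_Q-s).$$

Insert it in (5) and minimize the resulting quadratic. With $\lambda_\ell=\sum cs\nu$, this gives

$$E_{N^\ell,\eta'}(x)\ge-\tfrac12\|x+\lambda_\ell\|_*^2+\sum c\,(\eta's+sz_Q+s^2).\tag{11}$$

By the choice of $\nu$,

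$$\lambda_\ell=-\Delta W+\sum cs\,\nu^{\rm out}+\mathcal O(\ell)\quad\text{in }V^*.$$

For $v\in V$, the scaled trace and Poincaré inequalities give

$$\Big|\nu^{\rm out}(v)-\ell^{-n}\!\int_Qv\Big|\le C_I\,\ell^{1-n/2}\|\nabla v\|_{L^2(Q)}.$$

There are $\mathcal O(\ell^{-n})$ cubes and $c=\mathcal O(\ell^n)$. By the Cauchy–Schwarz inequality, $\sum cs\,\nu^{\rm out}$ is within $\mathcal O(\ell)$ of $\sum cs\,\ell^{-n}\mathbf 1_Q$ in $V^*$. The latter function converges to $\lambda$ in $L^2$. Consequently $x+\lambda_\ell=-\Delta(z+W)+o(1)$ in $V^*$, and

$$\|x+\lambda_\ell\|_*^2=\|z\|^2+\sum cs^2+o(1).$$

Also $\sum csz_Q\to\int\lambda z=\|z\|^2-\int xz$. Substituting in (11) and using (10) gives $E_{N^\ell,\eta'}(x)\ge\bar E(x)-o(1)$. This proves the claim.

**Step 3: diagonalization.** Steps 1 and 2 give a sequence $N_m$ for which the assertion holds on a countable dense subset of $L^p$ containing $0$. Write $E_m,Z_m$ for the associated objects. Since $\frac12\|Z_m(0)\|^2\le E_m(0)$, Lemma 1 bounds $\|Z_m(x)\|$ uniformly in $m$ on bounded sets. Finally,

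$$|E_m(x)-E_m(x')|\le\|x-x'\|_*\max\{\|Z_m(x)\|,\|Z_m(x')\|\},$$

so the convergence extends to all of $L^p$. ☐

### B.3 Proof of Lemma 3

Write $E=E_{N,\eta}$. For $g\in L^p$ and $t\in\mathbb R$, minimality gives

$$t\int gZ_m(x)\le E_m(x)-E_m(x+tg),\qquad E(x)-E(x+tg)\le t\int gZ(x+tg).$$

Let $m\to\infty$, divide by $|t|$, and let $t\to0$ from both sides. We obtain $\int gZ_m(x)\to\int gZ(x)$. The sequence $Z_m(x)$ is bounded in $V$, so it converges to $Z(x)$ weakly in $V$ and strongly in $L^2$.

(a) The maps are uniformly Lipschitz with respect to $\|\cdot\|_*$, and bounded subsets of $L^p$ are precompact in $V^*$. The convergence is therefore uniform on these sets.

(b) The penalty forces $-\Delta Z_m(x)-x$ converge weakly in $V^*$ and have supports in a common compact set. Test them with a function in $C_c^\infty(\Omega)$ that equals $1$ near this set.

(c) We have

$$\tfrac12\|Z_m(x)\|^2-\int xZ_m(x)\le E_m(x)\ \longrightarrow\ \tfrac12\|Z(x)\|^2-\int xZ(x)+\eta M(x).$$

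Weak convergence gives $\|Z_m(x)-Z(x)\|^2=\|Z_m(x)\|^2-\|Z(x)\|^2+o(1)$, and the claim follows. ☐

### B.4 Proof of Theorem 1

Set

$$\overline M=2R|\Omega|,\qquad\eta_0=\frac{\sigma^2}{32\overline M},\qquad\eta_j=4^{-j}\eta_0,\qquad\varrho=2R|\Omega|^{1/p}.$$

For weights $N_j$ to be chosen, write $Z_j=Z_{N_j,\eta_j}$ and

$$q_j=Z_j(-2R),\qquad\lambda_j=N_je^{-q_j/\eta_j}.$$

We regard each $Z_j$ as a map into $L^2$.

**Step 1: construction.** Choose a compact $K\subset\Omega$ so large that $q_0:=-2R\,\mathcal G\mathbf 1_{\Omega\setminus K}$ has norm at most $\sigma/2$. Put $N_0=2R\,\mathbf 1_Ke^{q_0/\eta_0}$. Then $-\Delta q_0=-2R+N_0e^{-q_0/\eta_0}$. Thus $q_0=Z_0(-2R)$, as required, and $\int\lambda_0=2R|K|<\overline M$.

Given $N_j$ with $\int\lambda_j<\overline M$, we choose $N_{j+1}$ such that

$$\int\lambda_{j+1}<\overline M,\qquad\|q_{j+1}-q_j\|\le(2\eta_j\overline M)^{1/2}=2^{-j}\sigma/4,\tag{12}$$

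$$\|D^k(Z_{j+1}-Z_j)(x)\|\le2^{-j}\eta_0^{1-k}\qquad(0\le k\le j,\ \ \|x\|_p\le\varrho+j).\tag{13}$$

To do so, take a late term of the sequence that Lemma 2 gives for $(N,\eta,\eta')=(N_j,\eta_j,\eta_{j+1})$. Lemma 3(b),(c) give (12).

For (13), let $g(t)=(Z_{j+1}-Z_j)(x+te)$ with $\|e\|_p=1$. Comparing $g^{(k)}(0)$ with its $k$-th forward difference gives, for $k\ge1$ and $0<t\le1/k$,

$$\|g^{(k)}(0)\|_2\le(2/t)^k\sup_{[0,1]}\|g\|_2+kt\sup_{[0,1]}\|g^{(k+1)}\|_2.$$

By Lemma 1, the last supremum has a bound independent of the choice of $N_{j+1}$. First fix $t$ to make the last term small for all $1\le k\le j$. Then use Lemma 3(a), on the ball of radius $\varrho+j+1$, to make $\sup\|g\|_2$ as small as needed. Polarization gives (13).

**Step 2: the limit is smooth.** By (12), $q_j$ converges in $V$ to some $q$ with $\|q\|\le\sigma$. By (13), the maps $Z_j$ and each of their derivatives converge uniformly on bounded subsets of $L^p$. Hence $P:=\lim_jZ_j-q$ is $C^\infty$. For $k\ge1$ and $\|x\|_p\le\varrho$,

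$$\|D^kP(x)\|\le\|D^kZ_k(x)\|+\sum_{j\ge k}2^{-j}\eta_0^{1-k}\le\big(|\Omega|^{1/2}c_k\gamma^k4^{k(k-1)}+1\big)\eta_0^{1-k}.$$

This proves (6).

**Step 3: the limit solves the constrained problem.** Let $x\ge-2R$, and put $u=Z_j(x)-q_j$. Monotonicity gives $u\ge0$, and

$$-\Delta(u+q_j)=x+\lambda_je^{-u/\eta_j}.$$

Let $y=y_{q_j}(x)$. Since $u\in\mathcal Y$, optimality of $y$ gives $\langle y+q_j,u-y\rangle\ge\int x(u-y)$. Test the equation for $u$ with $u-y$ and subtract this inequality. Using $y\ge0$,

$$\|u-y\|^2\le\int\lambda_je^{-u/\eta_j}(u-y)\le\int\lambda_j\,ue^{-u/\eta_j}\le\eta_j\overline M\longrightarrow0.$$

By (2), $y_{q_j}(x)\to y_q(x)$. Therefore $P(x)=y_q(x)$. ☐

### B.5 Proof of Theorem 2

Put $a=R/4$. The constants $c,C>0$ depend only on $\Omega$ and $R$. In particular, they do not depend on the parameter $A\ge1$ below, which is fixed at the end. We take $\sigma$ small in terms of $A$.

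**Step 1: absorbing the coarse part of $q$.** Let $\mathcal Gu_0$ be the projection of $q$ onto the closed convex set $\{\mathcal Gu:|u|\le a\}\subset V$, and let $w=q-\mathcal Gu_0$. The set contains $0$, so $\|w\|\le\sigma$ and $\|\mathcal Gu_0\|\le\sigma$. The projection inequality with $u=a\operatorname{sign}w$ gives

$$a\|w\|_1=\langle w,\mathcal Gu\rangle\le\langle w,\mathcal Gu_0\rangle\le\sigma^2.$$

Since $y_q(x+u_0)=y_w(x)$, it suffices to prove the inequality for $y_w$, with $|x|\le2a$ and $t\le a$.

The function $U_0=S(w^+,-a)$ minimizes $\frac12\|U\|^2+a\int U$ over $U\ge w^+$. Comparison with $w^+$ gives $\|U_0\|_1\le C\sigma^2$.

**Step 2: a thin periodic set.** Let $d=\min(n,3)$, and set

$$r=A\sqrt{t_\sigma},\qquad\ell=r^{1/3}\ \ (d=3),\qquad\ell=\log(1/\sigma)^{-1/2}\ \ (d=2).$$

Let $\xi$ be uniform in $[0,\pi\ell]^d$. For $\omega\in\mathbb R^n$, let $\rho(\omega)$ be the distance from $(\omega_1,\dots,\omega_d)$ to $\xi+\pi\ell\mathbb Z^d$. Define

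$$\zeta_0(\omega)=r^2+\ell^2\sum_{i=1}^d\sin^2\frac{\omega_i-\xi_i}{\ell}.$$

For small $\sigma$ we have $r<\ell$ and $\zeta_0\le1$. The first two derivatives of $\zeta_0$ are bounded, and $\zeta_0$ is comparable to $r^2+\rho^2$. Hence, at every $\omega$,

$$\mathbb E_\xi\,\zeta_0^{-2}\le C\ell^{-d}r^{d-4}=CA^{-2}\sigma^{-2}.\tag{14}$$

Let $\nu_0$ be the multiple of $\mathbf 1_{\{\rho\le r\}}$ with mean one over a period. Let $\Phi$ be the periodic mean-zero solution of $-\Delta\Phi=\nu_0-1$. The Green function of the $d$-dimensional torus gives

$$\|\Phi\|_\infty\le C\ell^3/r\ \ (d=3),\qquad\|\Phi\|_\infty\le C\ell^2\big(1+\log(\ell/r)\big)\ \ (d=2).$$

Both bounds are at most $C$. By the maximum principle, $\mathcal G\nu_0\le\tau+2\|\Phi\|_\infty\le C$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on a ball $O$. Put $\nu=\mathbf 1_O\nu_0$. For small $\ell$,

$$\int\nu\le C,\qquad\int\tau\nu\ge c,\qquad\|\nu\|_*^2=\int\nu\,\mathcal G\nu\le C.\tag{15}$$

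Put $\zeta=\chi\zeta_0+1-\chi\ge\zeta_0$. This function is positive on $\mathbb R^n$ and has a bounded Hessian, so $|\nabla\zeta|^2\le C\zeta$. Since $\tau$ is smooth near $\operatorname{supp}\chi$, the function $\Delta(\zeta\tau)$ is bounded by $C$. Choose a constant $a_0>0$ so that

$$z=a_0\zeta\tau\in V\qquad\text{satisfies}\qquad|\Delta z|\le a.$$

Note that $z\ge0$, and $z\le Cr^2$ on $\operatorname{supp}\nu$.

Neither $w$ nor $U_0$ depends on $\xi$. By (14), the identity $\mathbb E_\xi\nu_0=1$ and Markov's inequality, we can fix $\xi$ so that both

$$\int\frac{|\nabla w|^2+|w|}{\zeta^2}\le CA^{-2}\qquad\text{and}\qquad\int(U_0+|w|)\nu\le C\sigma^2.\tag{16}$$

**Step 3: the load.** Let $U$ minimize $\frac12\|U\|^2+a\int|U|$ over $U\ge w-z$. Replacing $U$ by $U^+$ preserves feasibility and does not increase the objective, so $U\ge0$. Thus $U=S((w-z)^+,-a)$, and (4) gives $U\le U_0$.

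The optimality condition for $U$ is

$$-\Delta U=u+\lambda,\qquad|u|\le a,\qquad\lambda\ge0,\qquad\lambda(z+U-w)=0.$$

Put $x=-\Delta z+u$ and $y=z+U-w$. Then $|x|\le2a$, and (3) shows that $y=y_w(x)$ with multiplier $\lambda$. Moreover, by (15) and (16),

$$y\ge(z-w^+)^+,\qquad\int y\nu\le Cr^2.\tag{17}$$

Take $t=C_0r^2$, with a constant $C_0$ so large that $\int(t\tau-y)\nu\ge ct$. Then $t\le a$ for small $\sigma$.

Let $\lambda_\pm$ be the multipliers at $x\pm t$, and set

$$\mu_-=\lambda_--\lambda,\qquad\mu_+=\lambda-\lambda_+,\qquad v_\pm=\mathcal G\mu_\pm.$$

By (4), $\mu_-\ge0$ and $0\le\mu_+\le\lambda$. By (3),

$$y_w(x+t)=y+t\tau-v_+,\qquad y_w(x-t)=y-t\tau+v_-.$$

The second difference in the theorem is therefore $v_--v_+$. Monotonicity gives $v_\pm\le t\tau$, so

$$\|v_\pm\|^2=\mu_\pm(v_\pm)\le t\mu_\pm(\tau)=t\int v_\pm.\tag{18}$$

**Step 4: lowering the load creates contact.** Since $y_w(x-t)\ge0$, we have $v_-\ge t\tau-y$. Hence

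$$ct\le\int v_-\nu\le\|v_-\|\,\|\nu\|_*.$$

By (15) and (18), $\int v_-\ge c_*t$, where $c_*>0$ does not depend on $A$.

**Step 5: raising the load releases little contact.** Define

$$\theta=\min\Big\{\|\tau\|_\infty,\ \frac{w^+}{a_0\zeta}\Big\}\in V.$$

By (17),

$$\tau-\theta\le\frac{(z-w^+)^+}{a_0\zeta}\le\frac{y}{a_0r^2}.$$

Since $0\le\mu_+(y)\le\lambda(y)=0$, it follows that

$$\int v_+=\mu_+(\tau)\le\mu_+(\theta)\le\|v_+\|\,\|\theta\|.$$

Together with (18), this gives $\int v_+\le t\|\theta\|^2$.

Almost everywhere on $\{\nabla\theta\ne0\}$ we have $0<w\le C\zeta$. Using $|\nabla\zeta|^2\le C\zeta$, we get there

$$|\nabla\theta|^2\le C\Big(\frac{|\nabla w|^2}{\zeta^2}+\frac{w^2|\nabla\zeta|^2}{\zeta^4}\Big)\le C\,\frac{|\nabla w|^2+|w|}{\zeta^2}.$$

By (16), $\int v_+\le CA^{-2}t$. Fix $A$ so large that this is at most $c_*t/2$. Then $\int(v_--v_+)\ge c_*t/2$, with $t=C_0A^2t_\sigma$.

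For the last assertion, an $L$-Lipschitz gradient bounds this second difference of $F_q$ by $L|\Omega|t^2$. ☐

### B.6 Proof of Lemma 4

The function $y^m(x)$ is the projection of $\mathcal Gx-q$ onto $\mathcal Y\cap V_m$. Assumption 2(c) gives $y^m(x)\to y_q(x)$ in $V$. As in Lemma 3(a), the convergence is uniform on bounded subsets of $L^2$. Let

$$\varepsilon_m=\sup_{|x|\le2R}\|y^m(x)-y_q(x)\|_2\to0.$$

We first show the pointwise inequality

$$y^m(x')\ge y^m(x)+J_m(x)(x'-x).\tag{19}$$

Let $\mathcal I$ be the inactive set at $x$, let $H=(\langle\varphi_i,\varphi_j\rangle)_{ij}$, and let $v$ be the coefficient vector of the left side minus the right side. Then $v\ge0$ outside $\mathcal I$ and $Hv\ge0$ on $\mathcal I$. By Assumption 2(b), $H_{\mathcal{II}}v_{\mathcal I}\ge0$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Hence $v\ge0$, which proves (19).

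Fix a bounded $e$, a load $x\in\mathcal X$, and $t>0$ with $t\|e\|_\infty\le R$. By (19),

$$\frac{y^m(x)-y^m(x-te)}t\le J_m(x)e\le\frac{y^m(x+te)-y^m(x)}t.$$

Theorem 1 then gives

$$\|J_m(x)e-DP(x)e\|_2\le C_2R\sigma^{-2}\,t\|e\|_2^2+4\varepsilon_m/t.$$

Let $m\to\infty$ and then $t\to0$. The left side tends to zero uniformly in $x\in\mathcal X$.

Both $\|J_m(x)e\|_2$ and $\|DP(x)e\|_2$ are at most $C\|e\|_*$. The unit ball of $L^2$ is covered by finitely many arbitrarily small $V^*$-balls whose centers are bounded functions. Hence $J_m\to DP$ in operator norm, uniformly on $\mathcal X$. The lemma follows from (8) and Assumption 1(b). ☐

### B.7 Proof of Theorem 3

Put $e^r=g^r-\nabla F_q(x^r)$ and $d^r=(x^r-x^{r+1})/\beta$. The projection inequality gives $\int g^rd^r\ge\|d^r\|_2^2$. By (7) and $L_F\beta=1/2$,

$$F_q(x^{r+1})\le F_q(x^r)-\tfrac{3\beta}4\|d^r\|_2^2+\beta\|e^r\|_2\|d^r\|_2\le F_q(x^r)-\tfrac\beta4\|d^r\|_2^2+\tfrac\beta2\|e^r\|_2^2.$$

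Non-expansiveness of the projection gives $\|\Gamma(x^r)\|_2^2\le2\|d^r\|_2^2+2\|e^r\|_2^2$. Summing over $r$,

$$\frac1T\sum_r\|\Gamma(x^r)\|_2^2\le\frac{8\big(F_q(x^0)-\inf_{\mathcal X}F_q\big)}{\beta T}+\frac6T\sum_r\|e^r\|_2^2.$$

The samples are unbiased and $\|J_m\|\le C$, so $\mathbb E\|e^r\|_2^2\le\delta_m^2+C\varsigma^2/B$. Taking expectations completes the proof. ☐
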